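# A short proof of the recovery law for finite-alphabet signals in large-scale MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the noise-free recovery of $N$ complex symbols from $n$ linear observations by the simplicity-based linear program of Hajji, Aïssa-El-Bey and Amis. The real and imaginary parts of the symbols are independent and uniform on an alphabet of size $p$. The mixing matrix is independent of the symbols, and the columns of its real form are in general position. We give a short self-contained proof of their formula for the probability of unique recovery when $n<N$, and of the threshold at $n/N=(p-1)/p$. After one normalization, an identity about intervals replaces the box constraints by linear equations without changing the recovery probability. It then suffices to compare the number of unknowns with the number of observations. Neither Wendel's theorem nor any face-counting formula is used.

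*Keywords:* Compressed sensing, finite alphabet, underdetermined system, simplicity, box constraints, phase transition.

## 1. Introduction

An underdetermined linear system can identify its source if the source lies in a known box and enough of its entries sit at the bounds. Such sources are called *simple*. They arise in MIMO transmission, where each real component of a QAM symbol takes one of $p$ values, two of which are extreme.

Mangasarian and Recht [2] computed the recovery probability for binary sources, and Aïssa-El-Bey *et al.* [3] treated larger alphabets by a sparse decomposition. Hajji, Aïssa-El-Bey and Amis [1] then proposed a linear program whose size does not depend on $p$. Their main theorem [1, Theorem 3.1] gives the exact probability that this program has a unique solution and locates its phase transition.

Their proof relies on the face counts of Donoho and Tanner [4]. These rely on Wendel's theorem [5], which relies in turn on Schläfli's count of the regions of a hyperplane arrangement (see [6]). For the phase transition, the reader is referred to an argument in [3].

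In this paper, we prove the whole theorem directly. The idea is that, apart from one coordinate, knowing the box is exactly as useful as being told which entries equal the smallest symbol. A receiver with that side information has to solve a linear system in which about a fraction $(p-1)/p$ of the entries remain unknown. This accounts for both the formula and the threshold.

The paper provides: **(i)** a proof of the exact formula from elementary linear algebra and one identity about intervals; **(ii)** a bound placing the recovery probability between two consecutive values of a binomial distribution function, from which the threshold is immediate; **(iii)** a short verification of the hypothesis for complex Gaussian channels. The noisy detector also studied in [1] is not considered.

Section 2 presents the model and the earlier work. Section 3 contains the proof and compares it with the existing ones. Section 4 concludes, and Appendix A treats Gaussian matrices.

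**Notations:** Matrices and vectors are written in boldface. $\mathbf I_d$ is the identity matrix, $\mathbf 1_d$ the all-one vector and $\otimes$ the Kronecker product. $\mathbb 1\{\cdot\}$ is the indicator of a statement, $\mathcal B(d,q)$ is the binomial law, and $0^0=1$. The real forms of a complex vector and of a complex matrix are

$$
\underline{\mathbf h}=\begin{pmatrix}\operatorname{Re}\mathbf h\\ \operatorname{Im}\mathbf h\end{pmatrix},
\qquad
\underline{\mathbf H}=\begin{pmatrix}\operatorname{Re}\mathbf H&-\operatorname{Im}\mathbf H\\ \operatorname{Im}\mathbf H&\operatorname{Re}\mathbf H\end{pmatrix}.
$$

For integers $a,b\ge1$, the probability of fewer than $a$ heads in $b-1$ tosses of a fair coin is denoted by

$$
P_{a,b}=2^{-b+1}\sum_{i=0}^{a-1}\binom{b-1}{i}.
$$

## 2. System model and overview

### 2.1. Noise-free model

Let $\mathbf H\in\mathbb C^{n\times N}$ be the mixing matrix and let $\mathcal F=\{\alpha_1<\dots<\alpha_p\}\subset\mathbb R$ be the alphabet, with $p\geq2$. We work in real form and put $m=2n$, $d=2N$ and $\mathbf A=\underline{\mathbf H}\in\mathbb R^{m\times d}$. The observation is

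$$
\mathbf y=\mathbf A\mathbf x, \tag{1}
$$

where $\mathbf x$ is uniform on $\mathcal F^d$ and independent of $\mathbf A$. The detector of [1] is

$$
(P_{SI,1}):\quad \arg\min_{\mathbf r\in\mathbb R^{2d}}\|\mathbf r\|_1
\quad\text{subject to}\quad \mathbf A\mathbf B_\alpha\mathbf r=\mathbf y,\quad \mathbf B_1\mathbf r=\mathbf 1_d, \tag{2}
$$

with $\mathbf B_\alpha=\mathbf I_d\otimes[\alpha_1,\alpha_p]$ and $\mathbf B_1=\mathbf I_d\otimes[1,1]$. The source estimate is $\mathbf B_\alpha\mathbf r$.

**Definition 2.1.** *The matrix $\mathbf A$ is in general position if every family of at most $m$ of its columns is linearly independent.*

The generic random matrices of [1, 2] have this property almost surely by definition. Their columns are also required to be symmetrically distributed, which we do not need. Appendix A shows that the complex Gaussian model of [1] is covered.

### 2.2. Earlier proofs and related ideas

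Donoho and Tanner [4] express uniqueness as a condition on the null space of $\mathbf A$. They represent the null space by a basis matrix and apply Wendel's theorem to the rows of that matrix. We keep their null-space condition, which is reproved in Proposition 3.1, and replace the rest. It is also known that the face numbers of a projected cube are the same for all matrices in general position [4, 7].

Kabluchko and Tarasov [8] recently reproved Wendel's theorem without hyperplane arrangements. They deform the matrix and show that the relevant count is unchanged across degenerate positions. For real Gaussian matrices, related box-constrained programs were analyzed through the statistical dimension in [9], and the ratio $(p-1)/p$ appears in the large-system error analysis of [10].

The closest antecedent of our argument lies in the theory of lopsided sets, introduced by Lawrence [11] (see also [12]). Step 2 below amounts to saying that a convex set meets as many closed orthants as coordinate subspaces. This can be deduced from that theory, and we claim no novelty for it. The identity (6) that proves it is the additivity of the Euler characteristic on intervals, and the same convexity fact drives Schläfli's induction. Exchanging one variable at a time is Lindeberg's device, and Step 1 is a form of the usual passage from a cone to an affine slice. Our contribution is to apply these ideas directly to the recovery problem, where they yield both parts of the theorem at once.

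## 3. Noise-free recovery by exchange of constraints

### 3.1. Uniqueness criterion and recovery probability

Define $s_i=+1$ if $x_i=\alpha_1$, $s_i=-1$ if $x_i=\alpha_p$, and $s_i=0$ otherwise.

**Proposition 3.1.** *Problem $(P_{SI,1})$ always has a solution with $\mathbf B_\alpha\mathbf r=\mathbf x$. It has another solution if and only if some $\mathbf v\in\mathbb R^d$ satisfies*

$$
\mathbf v\neq\mathbf 0,\qquad \mathbf A\mathbf v=\mathbf 0,\qquad s_iv_i\ge0\ \text{ for all } i. \tag{3}
$$

*Proof of Proposition 3.1.* The map $\mathbf r\mapsto\mathbf z=\mathbf B_\alpha\mathbf r$ is a bijection from $\{\mathbf r:\mathbf B_1\mathbf r=\mathbf 1_d\}$ onto $\mathbb R^d$. On this set $\|\mathbf r\|_1\ge\sum_i r_i=d$, with equality exactly when $\mathbf r\ge0$, that is, when $\mathbf z\in[\alpha_1,\alpha_p]^d$. Since $\mathbf x$ lies in this box, the minimizers correspond to the points $\mathbf z$ of the box with $\mathbf A\mathbf z=\mathbf A\mathbf x$. If $\mathbf z\ne\mathbf x$ is such a point, then $\mathbf v=\mathbf z-\mathbf x$ satisfies (3). Conversely, if $\mathbf v$ satisfies (3), then $\mathbf x+t\mathbf v$ is such a point for small $t>0$. $\square$

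**Theorem 3.1** (Hajji, Aïssa-El-Bey and Amis [1])**.** *Let $p\ge2$, let the $2n\times2N$ matrix $\mathbf A$ be almost surely in general position, and let $\mathbf x$ be uniform on $\mathcal F^{2N}$ and independent of $\mathbf A$. Let $Q_{n,N}(p)$ be the probability that $(P_{SI,1})$ has a unique solution.*

*(i) If $n\ge N$, then $Q_{n,N}(p)=1$. If $n<N$, then*

$$
Q_{n,N}(p)=\sum_{k=0}^{2n-1}\binom{2N}{k}\left(\frac2p\right)^{2N-k}\left(\frac{p-2}{p}\right)^{k}P_{2n-k,\,2N-k}. \tag{4}
$$

*(ii) Let $p$ be fixed, $N\to\infty$ and $n/N\to\delta$. Then $Q_{n,N}(p)\to0$ if $\delta<\frac{p-1}{p}$, and $Q_{n,N}(p)\to1$ if $\delta>\frac{p-1}{p}$.*

*Proof of Theorem 3.1.* By independence, we may fix a matrix $\mathbf A$ in general position. If $m\ge d$, it is injective and $Q_{n,N}(p)=1$. Assume now that $m<d$.

Let $\mathcal E=\{i:s_i\ne0\}$ and $k=d-|\mathcal E|$. If $\mathcal E$ is empty, any nonzero vector of $\ker\mathbf A$ satisfies (3), and uniqueness fails. Otherwise, put $j=\min\mathcal E$ and condition on $\mathcal E$ and $s_j$. The signs $s_i$, $i\in\mathcal E\setminus\{j\}$, are then independent fair coin tosses.

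**Step 1: normalize one coordinate.** We claim that (3) is solvable if and only if the following system is:

$$
\mathbf A\mathbf v=\mathbf 0,\qquad v_j=s_j,\qquad s_iv_i\ge0\ \text{ for } i\in\mathcal E\setminus\{j\}. \tag{5}
$$

A solution of (5) solves (3). Conversely, let $\mathbf v$ solve (3). If $v_j\ne0$, then $\mathbf v/|v_j|$ solves (5). Suppose that $v_j=0$. The columns indexed by the support of $\mathbf v$ are dependent, so by general position there are more than $m$ of them and they span $\mathbb R^m$. Hence some $\mathbf w\in\ker\mathbf A$ has $w_j=s_j$ and vanishes outside $\operatorname{supp}(\mathbf v)\cup\{j\}$. For large $t$, the vector $\mathbf w+t\mathbf v$ solves (5).

**Step 2: exchange the inequalities.** For each $i\in\mathcal E\setminus\{j\}$ in turn, replace the constraint $s_iv_i\ge0$ by

$$
v_i=0\ \text{ if } s_i=+1,\qquad\quad v_i\ \text{free if } s_i=-1.
$$

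No such exchange alters the probability that the system is solvable. To see this, fix all the signs except $s_i$. The vectors satisfying all the current constraints other than the one being exchanged form a convex set. Their $i$-th coordinates therefore form an interval $I$, which does not depend on $s_i$. For any interval,

$$
\mathbb 1\{I\text{ meets }[0,\infty)\}+\mathbb 1\{I\text{ meets }(-\infty,0]\}
=\mathbb 1\{0\in I\}+\mathbb 1\{I\ne\emptyset\}, \tag{6}
$$

since both sides equal $0$ if $I$ is empty, $2$ if $0\in I$, and $1$ otherwise. The left side counts the values of $s_i$ for which the system is solvable before the exchange. The right side counts them after it.

**Step 3: count the unknowns.** After all the exchanges, the coordinates in

$$
\mathcal S=\{i\ne j: x_i\ne\alpha_1\}
$$

are free, $v_j=s_j$, and all other coordinates are zero. The system is thus solvable if and only if column $j$ of $\mathbf A$ lies in the span of the columns indexed by $\mathcal S$. By general position, this happens if and only if $|\mathcal S|\ge m$. Removing the conditioning, we obtain

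$$
Q_{n,N}(p)=\Pr\big(\mathcal E\neq\emptyset\ \text{ and }\ |\mathcal S|<m\big). \tag{7}
$$

Given a nonempty $\mathcal E$, the number $|\mathcal S|-k$ has law $\mathcal B(d-k-1,\frac12)$. The event in (7) therefore has conditional probability $P_{m-k,\,d-k}$ if $k<m$, and $0$ if $k\ge m$. Averaging over $k\sim\mathcal B(d,\frac{p-2}{p})$ proves Statement (i).

For Statement (ii), let $X=|\{i:x_i\ne\alpha_1\}|$, which has law $\mathcal B(d,\frac{p-1}{p})$. We have $X-1\le|\mathcal S|\le X$ if $\mathcal E\ne\emptyset$, and $X=d>m$ otherwise. Hence (7) gives

$$
\Pr(X<2n)\ \le\ Q_{n,N}(p)\ \le\ \Pr(X\le2n). \tag{8}
$$

These bounds also hold for $n\ge N$, where the last two terms equal $1$. By the law of large numbers, $X/(2N)\to\frac{p-1}{p}$ in probability, and Statement (ii) follows. $\square$

**Remark 3.1.** Formula (4) is printed in [1] without the condition $n<N$, but the case distinction is necessary. For $n=N$ the sum equals $1-\left(\frac{p-2}{p}\right)^{2N}$. It omits the sources with no extreme entry, which an invertible matrix also recovers. Statement (i) gives the correct value for all $n$ and $N$.

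**Remark 3.2.** The bounds (8) also give a rate. With $\Delta=\frac nN-\frac{p-1}{p}$, Chebyshev's inequality shows that $Q_{n,N}(p)\le\frac{1}{8N\Delta^2}$ if $\Delta<0$, and that $1-Q_{n,N}(p)\le\frac{1}{8N\Delta^2}$ if $\Delta>0$.

### 3.2. Comparison with the existing proofs

Table 1 lists what each argument needs once its citations are expanded.

| Task | Proof through [1, 3, 4, 5] | Present proof |
|---|---|---|
| Uniqueness criterion | Survival of a face under projection, then the null-space condition | The null-space condition |
| Reduction | A basis matrix of the null space, with general position and sign symmetry of its rows | Fixing $v_j=s_j$ |
| Exact probability | Wendel's theorem, through a two-parameter recurrence for the number of regions | Identity (6) and a count of unknowns |
| Threshold | A separate asymptotic analysis of the double sum (4) | The law of large numbers for $X$ |

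Table 1: Ingredients of the two proofs.

The classical route can be shortened by omitting the faces and applying Schläfli's induction to the null space. One must still transfer general position to the null space, check that it survives restriction to a hyperplane, and set up and solve the recurrence. Using [8] instead requires the construction of a generic path, an analysis of each wall crossing, and an evaluation at a special matrix.

The proof above needs none of these steps. The matrix and the dimensions never change, and the binomial laws arise by counting symbols of the source.

## 4. Conclusions

This paper gave an elementary proof of the exact recovery probability and of the threshold $(p-1)/p$ for noise-free simplicity-based detection. The proof applies to equiprobable symbols and to any mixing matrix, random or deterministic, that is in general position and independent of the source. It also explains the threshold. The two extreme symbols each supply one inequality, and on average these two inequalities are worth one equation. The box thus saves a fraction $1/p$ of the observations.

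## Appendix A. General position of $\underline{\mathbf H}$

The entries of $\underline{\mathbf H}$ are not independent, since each real or imaginary part occurs twice. General position therefore needs a short verification.

**Proposition A.1.** *Suppose that the columns $\mathbf h_1,\dots,\mathbf h_N$ of $\mathbf H$ are independent and have densities on $\mathbb C^n$, as is the case for i.i.d. $\mathcal{CN}(0,1)$ entries. Then $\underline{\mathbf H}$ is almost surely in general position.*

*Proof of Proposition A.1.* The columns of $\underline{\mathbf H}$ are the real forms of $\mathbf h_l$ and $\mathrm i\mathbf h_l$, $1\le l\le N$, where $\mathrm i^2=-1$. Select at most $2n$ of them, and list first the complete pairs $\{\mathbf h_l,\mathrm i\mathbf h_l\}$.

There are at most $n$ such pairs. Each of their vectors $\mathbf h_l$ almost surely avoids the complex span of the preceding ones, which is a proper subspace of $\mathbb C^n$. These vectors are thus linearly independent over $\mathbb C$, so the paired columns are linearly independent over $\mathbb R$.

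Each remaining selected column has a density on $\mathbb R^{2n}$ and is stochastically independent of the columns listed before it. It almost surely avoids their span, whose dimension is less than $2n$. Since there are finitely many selections, the result follows. $\square$
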